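# Exact sampling of softmax quantum policies

Claude

*Autonomous unpublished manuscript*

A variational quantum circuit defines a reinforcement learning policy in two standard ways: through the Born rule, or through a softmax of expectation values at inverse temperature $\beta$. An action of the first kind costs one run of the circuit. We ask what an action of the second kind costs. First, we show that it can be drawn exactly from $O(\beta^2)$ runs on average, for any number of qubits, any number of actions and arbitrary noncommuting observables of norm at most one. With a fixed number of runs, $O(\beta^2\log(1/\varepsilon))$ suffice for error $\varepsilon$. Both bounds are optimal. Second, we determine, up to polynomial equivalence, the cost when only $k$ outputs of the circuit can be measured jointly. For unrestricted action sets, it is polynomial in $\beta$ if and only if $k=\Omega(\beta^2/\log\beta)$. Our sampler rests on the fact that exponentials of empirical averages have positive anticommutators. As consequences, every softmax policy is close to a Born-rule policy on parallel copies of the same circuit, and policy gradients can be estimated without bias from a number of runs that does not depend on the number of actions.

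## I. INTRODUCTION

Variational quantum circuits (VQCs) are a common model in quantum machine learning. In reinforcement learning (RL), the circuit must be run at every step of every episode, so the number of runs per action is a basic cost of the model.

Jerbi *et al.* [1] introduced two families of VQC policies. A *raw-VQC* measures the output state and plays the outcome. A *softmax-VQC* assigns an observable $O_a$ to each of $M$ actions and plays $a$ with probability proportional to $e^{\beta\langle O_a\rangle}$. The second family learns better in their experiments, but it appears far more expensive to use. They sample it by estimating every expectation value to accuracy of order $\varepsilon/\beta$. Done one observable at a time, this takes of order $M\beta^2/\varepsilon^2$ runs, and the agent still follows a policy slightly different from the one whose gradient it computes.

An agent needs only one action, however, and has no use for the $M$ estimates. In this work, we ask whether a softmax-VQC is just a raw-VQC on several copies of the same circuit, and how many copies this takes. Noncommutativity is the main obstacle: testing one action disturbs the copies needed for the others, and an exact sampler must cancel this disturbance completely.

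We show that it can be cancelled at a constant overhead. The worst-case number of runs is $\Theta(\beta^2)$ on average for an exact action, and $\Theta(\beta^2\log(1/\varepsilon))$ for a fixed budget. The sampler is explicit and makes $O(M\beta)$ joint measurements on average, each involving a single observable. Noncommutativity does have a price in quantum memory. If at most $k$ copies are measured together, the optimal cost $T$ satisfies

$$\log T=\Theta\big(\log\beta+\min\{\log M,\ \beta,\ \beta^2/k\}\big).$$

Sec. II discusses earlier work. Sec. III defines the problem and collects two tools. Sec. IV constructs the sampler and establishes its optimality. Sec. V treats limited joint measurements. Most proofs are in the Appendices.

## II. RELATED WORK

Meyer *et al.* [2] noted that the cost of a softmax-VQC grows with $M$, and avoided this for a restricted class of policies. For general observables, one can use shadow tomography [3]. The recent dimension-free algorithms [4, 5] give an $\varepsilon$-approximate action from $O(\beta^2\varepsilon^{-2}\log M\log(M/\varepsilon))$ copies. Our bound removes the dependence on $M$ and is exponentially better in $\varepsilon$.

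Exact sampling from unknown probabilities is the subject of Bernoulli factories [6, 7]. Dughmi *et al.* [8] sample exactly from a softmax of $M$ coin biases with $O(\beta^4M^2\log(\beta M))$ expected flips. Measuring one observable per copy transfers this bound to our setting, and it is the best earlier exact bound we know for noncommuting observables. We build our classical subroutines from those of Refs. [7–9].

Reusing a block of copies for a sequence of soft threshold tests is an idea from Refs. [10–12]. Our tests are closest to the logistic tests of Chen *et al.* [12]. Those works bound the accumulated damage. We instead prove operator inequalities and remove the effect of the damage exactly. We do not improve their bounds for finding a near-best observable, which is a different task. Our sampler for small $k$ uses a pretty good measurement [13].

Lower bounds against few-copy measurements appear in Refs. [14–17]. We use the random observables of Refs. [14, 15] and a martingale argument in the style of Ref. [16]. For a signal of size $\Delta$, bounds such as that of Ref. [17] lose a factor $e^{O(k\Delta)}$. A truncation reduces our loss to $e^{O(k\Delta^2)}$, which is needed to match the upper bound.

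## III. THE SAMPLING PROBLEM

### A. Policies and samplers

Let $\rho$ be the finite-dimensional output state of the circuit, for the current input and parameters. Let $O_1,\dots,O_M$ be known Hermitian operators, with $M\ge2$. By rescaling, we assume throughout that $\|O_a\|\le1$ and $\beta\ge3$. Thus $\beta$ absorbs the size of the trainable weights of Ref. [1], and any smaller inverse temperature is covered by $\beta=3$. The softmax-VQC policy is

$$\pi_a=\frac{e^{\beta\mu_a}}{Z},\qquad \mu_a=\operatorname{tr}(\rho O_a),\qquad Z=\sum_a e^{\beta\mu_a}.$$

**Definition 1** (sampler). *A sampler knows $\beta$ and the observables, requests copies of $\rho$, and outputs an action. Its cost is the number of copies requested. It has error $\varepsilon$ if, for every $\rho$, its output is within total variation distance $\varepsilon$ of $\pi$. It is exact if $\varepsilon=0$. A $k$-copy sampler works in rounds, each applying an adaptively chosen discrete POVM to at most $k$ fresh copies, and keeps only classical information between rounds.*

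As usual for exact sampling, we assume ideal gates and exact real arithmetic. All implicit constants are absolute.

### B. Blocks

A *block* is a register in the state $\rho^{\otimes n}$. From now on, $\langle\cdot\rangle$ denotes expectation in this state. We define

$$\bar O_a=\frac1n\sum_{i=1}^nO_a^{(i)},\qquad F_a=e^{\beta\bar O_a}=\big(e^{\beta O_a/n}\big)^{\otimes n},\qquad S=\sum_aF_a,$$

and set $\kappa=\exp\min\{\beta^2/(2n),\,2\beta\}$ and $\Gamma=2\kappa$.

**Lemma 1.** *We have $\langle F_a^{\pm1}\rangle\le\kappa e^{\pm\beta\mu_a}$ and $\langle S^{\pm1}\rangle\le\kappa Z^{\pm1}$.*

*Proof.* The first bounds follow from Hoeffding's lemma and from $\|\bar O_a-\mu_a\|\le2$. Summing gives the bound on $\langle S\rangle$. Since $S/Z=\sum_a\pi_ae^{-\beta\mu_a}F_a$, operator convexity of the inverse gives $ZS^{-1}\le\sum_a\pi_ae^{\beta\mu_a}F_a^{-1}$, whose expectation is at most $\kappa$. $\square$

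### C. Coins

A *$p$-coin* lands heads with probability $p$. We call a random cost $X$ *$s$-light* if $\mathbb E\,e^{X/s}\le e$. This implies $\mathbb EX\le s$ and $\Pr[X>x]\le e^{1-x/s}$. The following lemma is proven in Appendix A.

**Lemma 2.** *(a) For any known $c>0$, a coin of bias $e^{\beta\mu_a}/(c+e^{\beta\mu_a})$ can be flipped using single-copy measurements, at a cost that is $O(\beta^2)$-light.*

*(b) Given coins of unknown biases $p$ and $r$ with $0<p\le r/2$, a $(p/r)$-coin can be flipped using a number of flips that is $O(1/r)$-light.*

## IV. AN OPTIMAL EXACT SAMPLER

### A. Proposal schemes

We will propose an action by measuring one block. The proposal is biased in a way that depends on $\rho$ and on all the observables. We arrange for the bias of each action to be the heads probability of a coin that we can flip, and then divide it out.

For a *scale* $z>0$, write $q_a=e^{\beta\mu_a}/z$ and $Q=Z/z$.

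**Definition 2** (proposal scheme). *A proposal scheme consists of the following measurements, each on one fresh block:*

- *for each $z$, a proposal, which returns $\bot$ or a pair $(a,u)$ with $u\in(0,1]$;*
- *for each $z$ and $a$, a probe, which returns $\bot$ or a number $u\in(0,1]$;*
- *a scale estimate, which returns a number $\zeta>0$.*

*At a given scale, let $h$ be the probability that the proposal returns $\bot$, let $g_a(u)$ be the probability that probe $a$ returns $u$, and let*

$$r_a=\sum_ug_a(u)\frac{u}{u+q_a}.$$

*We require, for all $\rho$, $z$ and $a$:*

*(i) the proposal returns $(a,u)$ with probability $u\,g_a(u)$;*

*(ii) $h>0$ and $1-\Gamma Q\le h\le\Gamma/Q$;*

*(iii) $r_a\ge h^3/\Gamma$;*

*(iv) $1/(10\Gamma)\le\zeta/Z\le10\Gamma$ with probability at least $3/4$.*

Running the proposal flips an $h$-coin. To flip an $r_a$-coin, run probe $a$ and return tails on $\bot$. On outcome $u$, return the complement of the coin of Lemma 2(a) with $c=uz$. By (iii), Lemma 2(b) then applies to $p=h^3/(2\Gamma)$ and $r=r_a$. Every step of the following algorithm can therefore be carried out without knowing $\rho$.

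> **Algorithm 1: Exact softmax sampling**
>
> 1. Obtain a scale estimate $\zeta$ and set $z=20\Gamma^2\zeta$.
> 2. Run the proposal. On $\bot$, go to 1. Otherwise call the outcome $(a,u)$.
> 3. Flip a coin of bias $q_a/(u+q_a)$. On tails, go to 1.
> 4. Flip an $h$-coin. On tails, go to 1.
> 5. Flip a coin of bias $h^3/(2\Gamma r_a)$. On tails, go to 1.
> 6. Output $a$.

Given $z$, action $a$ is proposed and survives step 3 with probability

$$\sum_uu\,g_a(u)\frac{q_a}{u+q_a}=q_ar_a.\tag{1}$$

A single pass therefore outputs $a$ with probability

$$q_ar_a\cdot h\cdot\frac{h^3}{2\Gamma r_a}=\pi_a\cdot\frac{Qh^4}{2\Gamma}.\tag{2}$$

The last factor does not depend on $a$, even when the scale estimate is poor. Appendix B bounds the cost and gives the following.

**Lemma 3.** *For any proposal scheme with $n\le\lceil4\beta^2\rceil$, Algorithm 1 is an exact $n$-copy sampler. It uses $O(\Gamma^5)$ blocks and $O(\Gamma^5\beta^2)$ copies on average. If $\Gamma=O(1)$, then for every $\varepsilon\le1/2$ a variant has error $\varepsilon$ and always uses $O(\beta^2\log(1/\varepsilon))$ copies.*

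### B. Scanning the actions

Our main proposal scheme tests the actions one after another on the same block. For a positive operator $X$, the *test of $X$* is the measurement with Kraus operators

$$(1+X)^{-1}\quad\text{(pass)},\qquad\big(1-(1+X)^{-2}\big)^{1/2}\quad\text{(click)}.$$

The *scan at scale $z$* tests $F_1/z,\dots,F_M/z$ in order and stops at the first click.

The anticommutator of two positive operators need not be positive. For our operators it is, as soon as the block is large enough.

**Lemma 4.** *If $n\ge4\beta^2$, then $F_aF_b+F_bF_a\ge0$ for all $a,b$.*

As a result, an arbitrarily long sequence of tests obeys inequalities that would be obvious for commuting operators.

**Lemma 5.** *Let $n\ge4\beta^2$, and let each of $X_1,\dots,X_m$ be a positive multiple of some $F_b$. Put $K=(1+X_m)^{-1}\cdots(1+X_1)^{-1}$. Then, for every $a$,*

$$K^\dagger F_a^{\pm1}K\le F_a^{\pm1},\qquad 1-2\sum_iX_i\le K^\dagger K\le\Big(1+2\sum_iX_i\Big)^{-1}.$$

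Let $E_a=1-(1+F_a/z)^{-2}$. We define three procedures.

- **Proposal.** Run the scan. If action $a$ clicks, measure $E_a$ projectively and return $a$ with the eigenvalue $u$. If nothing clicks, return $\bot$.
- **Probe $a$.** Run the first $a-1$ tests of the scan, and return $\bot$ if one clicks. Otherwise measure $E_a$ projectively and return the eigenvalue.
- **Scale estimate.** On a single block, run the scans at scales $z_j=2^{-j}Me^\beta$, for $j=0,\dots,\lceil3\beta\rceil$. Return the scale of the first click, or the last scale if there is none.

**Lemma 6.** *For $n=\lceil4\beta^2\rceil$, these procedures form a proposal scheme with $\Gamma\le3$.*

Lemmas 4–6 are proven in Appendix C. Together with Lemma 3, they give our main result.

**Theorem 1.** *For any number of observables in any dimension, there is an exact sampler of expected cost $O(\beta^2)$. It holds at most $\lceil4\beta^2\rceil$ copies at a time. Besides single-copy measurements, it makes $O(M\beta)$ measurements on average, each diagonal in the eigenbasis of one $\bar O_a$. For every $\varepsilon\le1/2$, there is also a sampler of error $\varepsilon$ that always uses $O(\beta^2\log(1/\varepsilon))$ copies.*

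To implement a test, one coherently adds the eigenvalues of $O_a$ over the block, rotates an ancilla accordingly, uncomputes the sum and measures the ancilla. This takes $O(n)$ uses of a circuit that computes the eigenvalue of $O_a$. For a Pauli sum $\sum_iw_{a,i}H_{a,i}$, normalized so that $\sum_i|w_{a,i}|\le1$, one can append an index register to each copy and use the standard dilation that selects term $i$ with probability $|w_{a,i}|$. The dilated observable has the same expectation and easily computed eigenvalues in $\{0,\pm1\}$.

### C. Optimality

Both bounds of Theorem 1 are tight for the smallest possible VQC (see Appendix D).

**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that the following holds for one qubit in a pure state, with observables $\pm\sigma_x$. A sampler of error $\varepsilon\le\varepsilon_0$ that always uses at most $N$ copies has $N=\Omega(\beta^2\log(1/\varepsilon))$. A sampler of error at most $\varepsilon_0/2$ has expected cost $\Omega(\beta^2)$ on some state.*

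### D. Consequences for VQC agents

A sampler with a fixed budget is a POVM on $\rho^{\otimes N}$, which Naimark's theorem turns into a projective measurement. This answers our opening question.

**Corollary 1.** *Every softmax-VQC policy is within total variation distance $\varepsilon$ of a raw-VQC policy on $N=O(\beta^2\log(1/\varepsilon))$ parallel copies of its circuit, with ancillas. The projectors do not depend on the circuit's input or angles. In the worst case, the order of $N$ is optimal for $\varepsilon\le\varepsilon_0$.*

Exact sampling also removes the bias from training.

**Corollary 2.** *Suppose that each of $P$ trainable angles enters one Pauli rotation. Then $O(\beta^2+P)$ expected runs produce an action $a\sim\pi$ and a vector whose conditional mean given $a$ is $\nabla\log\pi_a$. Its entries have magnitude at most $2\beta$.*

*Proof.* By Lemma 1 of Ref. [1], $\nabla\log\pi_a=\beta(\nabla\mu_a-\mathbb E_{a'\sim\pi}\nabla\mu_{a'})$. Draw $a$ and $a'$ independently using Theorem 1. The parameter-shift rule, with one shot per shifted circuit [18], gives an unbiased estimate in $[-1,1]$ of each partial derivative of $\mu_a$ and $\mu_{a'}$. $\square$

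## V. THE COST OF LIMITED JOINT MEASUREMENTS

If the observables commute, all the measurements above can be simulated by measuring each copy in a common eigenbasis. For general observables, we now show that large joint measurements are necessary.

For the upper bound, we need a replacement for the scan on blocks too small for Lemma 4. Appendix E provides one, with no claim of gate efficiency.

**Lemma 7.** *A proposal scheme exists for every block size $n\ge1$.*

For the lower bound, set $\ell=\min\{\ln M,\ \beta,\ \beta^2/k\}$. Appendix F proves the following.

**Lemma 8.** *For all $\beta,M,k$, there is a family of at most $M$ observables for which every $k$-copy sampler of error at most $1/10$ has expected cost $\Omega(\beta^{-2}e^{\ell/400})$ on some pure state.*

Let $T(\beta,M,k)$ be the optimal expected cost of an exact $k$-copy sampler, in the worst case over dimensions, families of at most $M$ observables, and states.

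**Theorem 3.** *For $\beta$ larger than an absolute constant, uniformly in $M$ and $k$,*

$$\ln T(\beta,M,k)=\Theta(\ln\beta+\ell).$$

*In particular, $\sup_MT$ is polynomial in $\beta$ if and only if $k=\Omega(\beta^2/\log\beta)$, and it is $e^{\Theta(\beta)}$ for all $k\le\beta$.*

*Proof.* Lemmas 3 and 7, with $n=\min\{k,\lceil4\beta^2\rceil\}$, give

$$T=O\big(\beta^2\exp\min\{5\beta^2/(2k),\,10\beta\}\big).$$

One copy gives a coin of bias $(1+\mu_a)/2$, so Theorem 3.4 of Ref. [8] gives $T=O(\beta^4M^2\log(\beta M))$. Together these yield $T=O(\beta^5e^{10\ell})$. Conversely, Theorem 2 gives $T=\Omega(\beta^2)$. Multiplying the square of this bound by that of Lemma 8 gives $T^3=\Omega(\beta^2e^{\ell/400})$. $\square$

## VI. CONCLUSION AND OUTLOOK

The number of circuit runs that a softmax-VQC needs per action is set by its greediness $\beta$. Many noncommuting observables add no runs beyond a constant factor, but they can force the agent to measure nearly $\beta^2$ copies jointly.

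We have not optimized constants, and Algorithm 1 is not a near-term protocol as it stands. The hard instances of Lemma 8 are random, so structured observables may need much less memory. Our lower bounds concern agents that receive copies of the output state, and do not cover agents that also run the circuit in reverse. Two further questions remain open: the constant in front of $\beta^2/k$ in Theorem 3, and whether cost $O(\beta^2)$ is attainable with $k=o(\beta^2)$.

---

[1] S. Jerbi, C. Gyurik, S. Marshall, H. J. Briegel, and V. Dunjko, Variational quantum policies for reinforcement learning, arXiv:2103.05577 (2021).

[2] N. Meyer, D. D. Scherer, A. Plinge, C. Mutschler, and M. J. Hartmann, Quantum policy gradient algorithm with optimized action decoding, arXiv:2212.06663 (2022).

[3] S. Aaronson, Shadow tomography of quantum states, in *STOC* (2018).

[4] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, Pretty good shadow tomography, arXiv:2610.06781 (2026).

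[5] F. G. Jeronimo, Q. Huang, and L. Liu, Dimension-free polylogarithmic quantum shadow tomography, arXiv:2608.06345 (2026).

[6] M. S. Keane and G. L. O'Brien, A Bernoulli factory, *ACM Trans. Model. Comput. Simul.* **4**, 213 (1994).

[7] Ş. Nacu and Y. Peres, Fast simulation of new coins from old, *Ann. Appl. Probab.* **15**, 93 (2005).

[8] S. Dughmi, J. D. Hartline, R. Kleinberg, and R. Niazadeh, Bernoulli factories and black-box reductions in mechanism design, arXiv:1703.04143 (2017).

[9] M. Huber, Optimal linear Bernoulli factories for small mean problems, *Methodol. Comput. Appl. Probab.* **19**, 631 (2017).

[10] S. Aaronson and G. N. Rothblum, Gentle measurement of quantum states and differential privacy, in *STOC* (2019).

[11] C. Bădescu and R. O'Donnell, Improved quantum data analysis, arXiv:2011.10908 (2020).

[12] S. Chen, R. O'Donnell, A. Pelecanos, and J. Wright, Online shadow tomography matching the classical bounds, arXiv:2607.29686 (2026).

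[13] P. Hausladen and W. K. Wootters, A 'pretty good' measurement for distinguishing quantum states, *J. Mod. Opt.* **41**, 2385 (1994).

[14] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, in *FOCS* (2021).

[15] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, A hierarchy for replica quantum advantage, arXiv:2111.05874 (2021).

[16] S. Chen, W. Gong, and Q. Ye, Optimal tradeoffs for estimating Pauli observables, arXiv:2404.19105 (2024).

[17] J. Nöller, V. T. Tran, M. Gachechiladze, and R. Kueng, An infinite hierarchy of multi-copy quantum learning tasks, arXiv:2510.08070 (2025).

[18] R. Sweke *et al.*, Stochastic gradient descent for hybrid quantum-classical optimization, *Quantum* **4**, 314 (2020).

[19] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* **12**, 389 (2012).

[20] E. Tang, J. Wright, and M. Zhandry, Conjugate queries can help, arXiv:2510.07622 (2025).

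[21] F. Girardi, F. A. Mele, and L. Lami, Random purification channel made simple, arXiv:2511.23451 (2025).

[22] B. Beauzamy, E. Bombieri, P. Enflo, and H. L. Montgomery, Products of polynomials in many variables, *J. Number Theory* **36**, 219 (1990).

## Appendix A: Proof of Lemma 2

### 1. Composition of light costs

A tail bound $\Pr[X>x]=O(e^{-x/s})$ makes $X$ $O(s)$-light. In particular, the number of trials until a success of probability at least $p$ is $O(1/p)$-light.

Suppose that a procedure makes $J$ calls, where $J$ is a $t$-light stopping time with $t\ge1$, and that each call is $s$-light conditionally on the past. Then the total cost $X$ is $2st$-light. Indeed, Jensen's inequality gives $\mathbb E[e^{X_i/(st)}\mid\text{past}]\le e^{1/t}$ for the cost $X_i$ of call $i$. Optional stopping for nonnegative supermartingales gives $\mathbb E\,e^{X/(st)-J/t}\le1$. By Cauchy–Schwarz,

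$$\mathbb E\,e^{X/(2st)}\le(\mathbb E\,e^{J/t})^{1/2}\le e.$$

We use this rule freely below.

### 2. The logistic coin

Let $b=\lceil\beta\rceil$. Measuring $O_a$ on one copy and rounding randomly gives a coin of bias $(1+\mu_a)/2$. Flip it a Poisson number of times, with mean $2\beta/b$. All flips are heads with probability $y=e^{\beta(\mu_a-1)/b}\ge e^{-2}$.

Put $v=(e^\beta/c)^{1/b}$, and generate a step of a random walk as in Ref. [9]. With probability $1/(1+v)$, step down. Otherwise flip the $y$-coin, step up on heads, and try again on tails. Each try ends with probability at least $e^{-2}$, so a step has $O(1)$-light cost. The odds of up against down are $vy$.

Run the walk from $0$ until it hits $\pm b$. By the gambler's ruin formula, the odds of ending at $+b$ are $(vy)^b=e^{\beta\mu_a}/c$, as required. From any position, the walk exits within $4b^2$ steps with probability bounded below by a constant. This follows by comparison with the symmetric walk, in the direction of the drift. The number of steps is thus $O(b^2)$-light.

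### 3. The ratio coin

Repeatedly flip one of the two coins, chosen uniformly, until heads appears [8]. The last coin flipped is the $p$-coin with probability $x=p/(p+r)\le1/3$. This gives an $x$-coin at $O(1/r)$-light cost.

Nacu and Peres [7] showed that, for $x\le1/3$, an $x$-coin can be turned into a $2x$-coin using a number of flips with exponential tails, uniformly in $x$. Draw $j\ge1$ with probability $2^{-j}$, and return heads if $j$ flips of the $2x$-coin are all heads. This has probability $\sum_{j\ge1}x^j=p/r$, and the total number of flips is $O(1/r)$-light. $\square$

## Appendix B: Proof of Lemma 3

Consider one pass at an arbitrary scale $z$. Steps 1–4 use at most three blocks and one logistic coin. By Eq. (1), step 5 is reached with action $a$ with probability $q_ar_ah$. It then uses $O(1/r_a)$ blocks and logistic coins on average. By (ii), the expected number of these in one pass is

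$$O\Big(1+\sum_aq_ah\Big)=O(1+Qh)=O(\Gamma).$$

Each of them costs $O(\beta^2)$ copies on average.

Call $z$ *good* if the event in (iv) holds. Then $1/(200\Gamma^3)\le Q\le1/(2\Gamma)$, so $h\ge1/2$. By Eq. (2), a pass at a good scale produces an output with probability at least $1/(6400\Gamma^4)$. The passes are independent and identically distributed, so their expected number is $O(\Gamma^4)$. Wald's identity gives the cost, and Eq. (2) gives exactness.

For the fixed budget, let $\Gamma=O(1)$. Take $\zeta$ to be the median of $O(\log(1/\varepsilon))$ scale estimates, so that $z$ is good except with probability $\varepsilon/2$. Keep this $z$ and repeat steps 2–6 until they produce an output.

At a good scale, $r_a\ge1/(8\Gamma)$ for every $a$. Each pass is then $O(\beta^2)$-light and succeeds with constant probability, so the whole loop is $O(\beta^2)$-light. Its output has law $\pi$ by Eq. (2). Stopping it after $O(\beta^2\log(1/\varepsilon))$ copies, with an arbitrary output, adds at most $\varepsilon/2$ to the error. $\square$

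## Appendix C: Analysis of the scan

### 1. Proof of Lemma 4

Let $\delta=\beta/n\le1/12$, $A=e^{\delta O_a}/\cosh\delta$ and $B=e^{\delta O_b}/\cosh\delta$. Both $\|A-1\|$ and $\|B-1\|$ are at most $\tanh\delta\le\delta$. Write $AB=H+iH'$ with $H,H'$ Hermitian. Then

$$H\ge1-2\delta-\delta^2\ge\tfrac12,\qquad\|H'\|=\tfrac12\|[A-1,B-1]\|\le\delta^2.$$

Hence $AB=H^{1/2}(1+iD)H^{1/2}$, with $D$ Hermitian and $\|D\|\le2\delta^2$.

The operator $(1+iD)^{\otimes n}$ is normal, and its eigenvalues have arguments of magnitude at most $2n\delta^2\le1/2$. Its Hermitian part is therefore positive. Conjugating by $(H^{1/2})^{\otimes n}$ shows the same for $(AB)^{\otimes n}$, which is a positive multiple of $F_aF_b$. $\square$

### 2. Proof of Lemma 5

Let $Y$ be a nonnegative combination of the operators $F_b$. By Lemma 4,

$$(1+X_i)Y(1+X_i)=Y+(X_iY+YX_i)+X_iYX_i\ge Y.\tag{C1}$$

Put $N_i=(1+X_i)^{-1}$. Conjugating Eq. (C1) by $N_i$ gives $N_iYN_i\le Y$. Inverting Eq. (C1), for $Y\neq0$, gives $N_iY^{-1}N_i\le Y^{-1}$. Iterating these proves the first claim.

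Let $K_i=N_i\cdots N_1$ and $K_0=1$. Using $1-N_i^2\le2X_i$ and the first claim,

$$1-K^\dagger K=\sum_iK_{i-1}^\dagger(1-N_i^2)K_{i-1}\le2\sum_iX_i.$$

Finally, Eq. (C1) gives $(1+X_i)(1+2Y)(1+X_i)\ge1+2X_i+2Y$. Applying this for $i=m,\dots,1$, with $Y=\sum_{j>i}X_j$, yields

$$(K^\dagger K)^{-1}=(1+X_1)\cdots(1+X_m)^2\cdots(1+X_1)\ge1+2\sum_iX_i.$$

Inverting completes the proof. $\square$

### 3. Proof of Lemma 6

We have $\Gamma\le2e^{1/8}\le3$. Let $\tau_a$ be the unnormalized state after passing the first $a-1$ tests, and let $E_a=\sum_uu\,\Pi_{a,u}$ be the spectral decomposition.

*Property (i).* The probe gives $g_a(u)=\operatorname{tr}(\tau_a\Pi_{a,u})$. The proposal returns $(a,u)$ with probability $\operatorname{tr}(\tau_aE_a\Pi_{a,u})=u\,g_a(u)$.

*Property (ii).* The pass operators are invertible, so $h>0$. Lemmas 1 and 5 give

$$1-2\kappa Q\le h\le\langle(1+2S/z)^{-1}\rangle\le\frac{\kappa}{2Q}.\tag{C2}$$

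*Property (iii).* We have $r_a=\operatorname{tr}(\tau_aG)$ with $G=(1+q_aE_a^{-1})^{-1}$. For $x>0$,

$$\frac1{1-(1+x)^{-2}}=1+\frac1{x(2+x)}\le1+\frac1{2x}.$$

Thus $G^{-1}\le1+q_a+\frac12e^{\beta\mu_a}F_a^{-1}$. Lemma 5 gives $\operatorname{tr}(\tau_aF_a^{-1})\le\langle F_a^{-1}\rangle$, and Eq. (C2) gives $q_a\le Q\le\kappa/(2h)$. By Lemma 1,

$$\operatorname{tr}(\tau_aG^{-1})\le1+\frac\kappa{2h}+\frac\kappa2\le\frac\Gamma h.$$

Cauchy–Schwarz now gives $h^2\le(\operatorname{tr}\tau_a)^2\le r_a\operatorname{tr}(\tau_aG^{-1})\le r_a\Gamma/h$.

*Property (iv).* Since $Me^{-\beta}\le Z\le Me^\beta$, the first scale is at least $Z$ and the last is at most $Z$. If $\zeta>10\Gamma Z$, a click occurred at one of the scales above $10\Gamma Z$. Applying Lemma 5 to all the tests at those scales bounds the probability of this by

$$2\langle S\rangle\sum_{z_j>10\Gamma Z}\frac1{z_j}\le\frac{4\kappa}{10\Gamma}=\frac15.$$

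If $\zeta<Z/(10\Gamma)$, let $z_j$ be the last scale that is at least $Z/(10\Gamma)$. Then $z_j<Z/(5\Gamma)$, and all tests through that scale were passed. By Lemmas 1 and 5, this has probability at most $\langle(1+2S/z_j)^{-1}\rangle\le\kappa z_j/(2Z)\le1/20$. The two bounds sum to $1/4$. $\square$

## Appendix D: Proof of Theorem 2

Let $\psi_t=(\cos\frac t2,\sin\frac t2)^T$, so that $\pi_1-\pi_2=\tanh(\beta\sin t)$. For a sampler using at most $N$ copies, the difference of the two output probabilities is

$$f(t)=(\psi_t^{\otimes N})^TB\,\psi_t^{\otimes N},\qquad\|B\|\le1.$$

This function is entire, and $|f(x+iy)|\le\|\psi_{x+iy}\|^{2N}=\cosh^Ny\le e^{Ny^2/2}$. The target, in contrast, has a pole close to the real axis.

Define $y_0$ by $\beta\sinh y_0=\pi/2$, so that $y_0\le\pi/(2\beta)$. In the strip $0\le\operatorname{Im}t\le2y_0$, the variable $\xi=\beta\sin t$ satisfies $|\operatorname{Im}\xi|\le\pi\cosh y_0\le5\pi/4$. For such $\xi$, the function

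$$R(\xi)=\frac{\xi^2+\pi^2/4}{\xi^2+4\pi^2}$$

has modulus at most one. Its zeros cancel the only poles of $\tanh$ in this region, so $R(\xi)\tanh\xi$ is analytic there and bounded by an absolute constant $C_0$. Its value at $\xi=i\pi/2$ is $4i/(15\pi)$.

Consider $R(\xi)(f(t)-\tanh\xi)$ as a function of $t$. Its modulus is at most $2\varepsilon$ on the real axis and equals $4/(15\pi)$ at $t=iy_0$. Hadamard's three-lines theorem gives

$$\Big(\frac4{15\pi}\Big)^2\le2\varepsilon\Big(e^{\pi^2N/(2\beta^2)}+C_0\Big).$$

This proves the first claim for a small enough $\varepsilon_0$.

For the second, suppose that the expected cost is at most $T$ on every $\psi_t$. Stop the sampler when it exceeds $2T/\varepsilon_0$ copies. By Markov's inequality its error on these states is at most $\varepsilon_0$, and the argument above applies. $\square$

## Appendix E: Proof of Lemma 7

Let $B=(1+S/z)^{-1/2}$ and $E_a=B(F_a/z)B$. These operators are positive definite, and $B^2+\sum_aE_a=1$. Write $E_a=\sum_uu\,\Pi_{a,u}$.

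The proposal is the POVM with element $B^2$ for $\bot$ and $u\,\Pi_{a,u}$ for $(a,u)$. Probe $a$ measures $E_a$ projectively, and the scale estimate measures $S$ projectively. Property (i) is immediate.

Since $1-S/z\le B^2\le zS^{-1}$, Lemma 1 gives (ii). Markov's inequality for $S$ and $S^{-1}$ gives (iv).

For (iii), put $G=(1+q_aE_a^{-1})^{-1}$, so that $r_a=\langle G\rangle$. We have $BG^{-1}B=B^2+e^{\beta\mu_a}F_a^{-1}$, whose expectation is at most $1+\kappa\le\Gamma$. Since $B^2\le B$, Cauchy–Schwarz gives

$$h^2\le\langle B\rangle^2\le\langle G\rangle\langle BG^{-1}B\rangle\le\Gamma r_a.$$

As $h\le1$, this implies (iii). $\square$

## Appendix F: Proof of Lemma 8

We may assume that $\beta^{-2}e^{\ell/400}$ exceeds a large constant, since the one-qubit example of Theorem 2 needs $\Omega(1)$ expected copies even at error $1/10$. Set

$$m=\lfloor e^{\ell/40}\rfloor\ge30,\qquad\Delta=\frac{\ln(30m)}\beta,\qquad R=m^{1/5}.$$

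Then $m\le M$, $k\le\beta^2$, $\Delta\le2(\ln m)/\beta\le1$ and $k\Delta^2\le(\ln m)/10$. Let $d$ be the smallest power of two with $\sqrt d\ge4^{k+1}km\beta$. Note that $\ln d=O(\beta^2)$.

### 1. Choice of the observables

Let $O=UD_0U^\dagger$, where $U$ is Haar random on $\mathbb C^d$ and $D_0$ is a traceless diagonal matrix of signs. We claim that

$$\|\mathbb E\,O^{\otimes j}\|\le(2j/\sqrt d)^j\le4k/\sqrt d\qquad(1\le j\le2k).\tag{F1}$$

On the Schur–Weyl component labelled by a partition $\nu$ of $j$, this average is the scalar $s_\nu(D_0)/s_\nu(1)$, where $s_\nu$ is the character of $U(d)$. Let $f_\nu$ be the dimension of the corresponding representation of the symmetric group. Only permutations whose cycles are all even contribute to the Frobenius formula for $s_\nu(D_0)$, so $|s_\nu(D_0)|\le f_\nu d^{j/2}$. The content formula gives $s_\nu(1)\ge f_\nu(d/2)^j/j!$. This proves Eq. (F1).

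Write $\overline{\operatorname{tr}}$ for the normalized trace, and define

$$\Lambda=(1+\Delta O)^{\otimes k},\qquad\eta=\overline{\operatorname{tr}}(\Lambda-R)_+,\qquad X=\min(\Lambda,R)+\eta-1.$$

Then $\eta\le\overline{\operatorname{tr}}\Lambda^2/R=(1+\Delta^2)^k/R\le m^{-1/10}$. The operator $X$ is traceless, with $-1\le X\le R$. Thus $(1+X)/d^k$ is a state, and it is within trace distance $\eta$ of $\Lambda/d^k$.

Expand $X=\sum_{\emptyset\ne I\subseteq[k]}c_I\prod_{i\in I}O^{(i)}$. The coefficients do not depend on $U$, and $|c_I|\le1$ because each is the expectation of a product of signs in the state $(1+X)/d^k$. By Eq. (F1),

$$\|\mathbb E\,X\otimes X\|\le4^k\cdot4k/\sqrt d\le1/m.$$

Draw $O_1,\dots,O_m$ independently, with associated operators $\Lambda_a$ and $X_a$. The matrix Hoeffding inequality [19] states that a sum of $m$ independent centered Hermitian $D\times D$ matrices, each of norm at most $b$, has an eigenvalue above $x$ with probability at most $De^{-x^2/(8mb^2)}$. We apply it with $b=2R^2$ and $D=d^{2k}$. With probability at least $3/4$,

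$$\frac1m\sum_aX_a\otimes X_a\le\gamma:=\frac1m+R^2\sqrt{\frac{32\ln(4d^{2k})}m}=O(\beta^2m^{-1/10}).\tag{F2}$$

For $a\ne b$, we also have $\mathbb E(\overline{\operatorname{tr}}\,O_aO_b)^2\le\|\mathbb E\,O^{\otimes2}\|^2\le16/d$. So all these overlaps have magnitude at most $1/\beta$, except with probability $8m^2\beta^2/d<1/4$. Fix observables with both properties.

On the state $\rho_a=(1+\Delta O_a)/d$, we have $\mu_a=\Delta$ and $|\mu_b|\le1/\beta$ for $b\ne a$. Hence

$$\pi_a\ge\frac{30m}{30m+em}>0.9.\tag{F3}$$

### 2. Hardness of identifying the action

Let $L=\lfloor\min\{1/(320\gamma),\,m^{1/10}/20\}\rfloor=\Omega(\beta^{-2}m^{1/10})$. We show that any protocol with $L$ rounds of $k$-copy measurements on $\rho_a$, with $a$ uniform, fails to output $a$ with probability at least $0.51$.

First run the protocol on maximally mixed copies, and draw $a$ independently. Let $E_t$ be the POVM element observed in round $t$, and put $x_t=\operatorname{tr}(E_tX_a)/\operatorname{tr}E_t$. For fixed $a$, these are martingale differences, because $\operatorname{tr}X_a=0$. For every transcript, Eq. (F2) bounds the average of $x_t^2$ over $a$ by $\gamma$. Therefore

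$$\mathbb E\Big(\sum_tx_t\Big)^2=\mathbb E\sum_tx_t^2\le L\gamma.$$

With probability at least $0.9$, both $(\sum_tx_t)^2$ and $\sum_tx_t^2$ are at most $1/16$. In that case,

$$\prod_t(1+x_t)\ge\exp\Big(\sum_tx_t-\sum_tx_t^2\Big)\ge e^{-5/16}>0.7.$$

The output equals $a$ with probability at most $1/m\le0.1$. So with probability at least $0.8$, the output is wrong and the product exceeds $0.7$.

This product is the likelihood ratio of the transcript when every round receives $(1+X_a)/d^k$. On those inputs, the protocol thus fails with probability at least $0.56$. Replacing them by $\rho_a^{\otimes k}$ changes this by at most $L\eta\le0.05$.

### 3. Pure states

Let $|\Phi\rangle$ be maximally entangled on $\mathbb C^d\otimes\mathbb C^d$, and let $V:\mathbb C^d\to\mathbb C^{d'}$ be a Haar random isometry. We use the states

$$|\psi_{a,V}\rangle=(\sqrt{d\rho_a}\otimes V)|\Phi\rangle$$

and the observables $O_b\otimes1$. Eq. (F3) still holds.

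Suppose first that $V$ is redrawn in every round. We use the random purification argument of Refs. [20, 21]. Let $\omega_a$ be the averaged $k$-copy state, and $\omega$ its counterpart with $\rho_a$ replaced by $1/d$. By Haar invariance, $\omega$ commutes with every $U^{\otimes k}\otimes1$, and hence with $\Lambda_a\otimes1$. It follows that $\omega_a=\omega^{1/2}(\Lambda_a\otimes1)\omega^{1/2}$. A POVM $\{E\}$ on $\omega_a$ then has the same statistics as the POVM $\{d^k\operatorname{tr}_2(\omega^{1/2}E\omega^{1/2})\}$ on $\rho_a^{\otimes k}$, where $\operatorname{tr}_2$ traces out the purifying registers. The failure probability is again at least $0.51$.

To pass to a fixed $V$, replace it by $G/\sqrt{d'}$, where $G$ has independent standard complex Gaussian entries. We can write $G=V(G^\dagger G)^{1/2}$, and $G^\dagger G/d'$ tends to the identity in every moment as $d'\to\infty$. The replacement therefore changes the averaged input of all $L$ rounds by $o(1)$ in trace norm, whether $V$ is fixed or redrawn.

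Refine all POVMs to rank one. The weight of a transcript is then $\prod_t|f_t(G)|^2$, where each $f_t$ is a homogeneous polynomial in the entries of $G$. Bombieri's inequality [22], in Gaussian form, states that homogeneous polynomials satisfy $\mathbb E|fg|^2\ge\mathbb E|f|^2\,\mathbb E|g|^2$. So every transcript has at least as much average weight with $G$ fixed as with $G$ redrawn. For a large enough $d'$, chosen independently of the protocol, the failure probability with fixed $V$ is therefore at least $1/2$.

Finally, suppose that a $k$-copy sampler of error $1/10$ has expected cost at most $L/10$ on every $\psi_{a,V}$. Stop it after $L$ rounds. By Markov's inequality and Eq. (F3), it outputs $a$ with probability at least $0.7$, a contradiction. Its expected cost on some pure state thus exceeds $L/10=\Omega(\beta^{-2}e^{\ell/400})$. $\square$
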